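\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Ubox}{U_{\mathrm{box}}}
\newcommand{\pd}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}

\title{Optimal treatment time in a diffuse interface tumor model:\\ the unrelaxed problem and the first order cost of relaxation}
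\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free treatment time problem of Garcke, Lam and Rocca for a three-dimensional Cahn--Hilliard tumor model with a regular potential of at most quartic growth. Their optimality conditions concern a relaxed functional, in which the terminal cost is averaged over a time window of length $r$. We derive first order conditions for the original functional, for bounded measurable controls, convex drug costs, a running target that is continuous in time and a terminal target in $L^2(\Omega)$. For a quadratic drug cost with box constraints, optimal states with positive treatment time are continuously differentiable in $L^2(\Omega)$ up to that time, so the formal condition for the optimal time holds as written. We also compute the effect of the relaxation. Unless no treatment is optimal, it raises the minimal cost by $c_*r+o(r)$ with an explicit constant $c_*>0$, and it selects particular minimizers as $r\to0$. For the quadratic cost, it creates a terminal layer in the dose, whose profile we identify.
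\end{abstract}

\section{Introduction}

Cahn--Hilliard systems with source terms describe a tumor and its host tissue as two phases separated by a thin layer, see for example \cite{GLSS}. Once a cytotoxic drug enters such a model, one has to decide how much of it to give and when to stop. Garcke, Lam and Rocca \cite{GLR} posed this question as an optimal control problem with free terminal time, and obtained optimality conditions after replacing the terminal cost by a time average. We treat the problem without this replacement, and we determine to first order what the replacement changes.

Let $\Omega\subset\R^3$ be a bounded domain with $C^3$-boundary $\Gamma$, let $T>0$ and $Q:=\Omega\times(0,T)$. The state equations of \cite{GLR} are
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi&=\Delta\mu+(\PP\sigma-\AA-\alpha u)h(\varphi)&&\quad\text{in }Q,\\
\mu&=A\Psi'(\varphi)-B\Delta\varphi&&\quad\text{in }Q,\\
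\pd_t\sigma&=\Delta\sigma-\CC\sigma h(\varphi)+\BB(\sigma_S-\sigma)&&\quad\text{in }Q,\\
\pd_\nu\varphi&=\pd_\nu\mu=\pd_\nu\sigma=0&&\quad\text{on }\Gamma\times(0,T),\\
\varphi(0)&=\varphi_0,\quad\sigma(0)=\sigma_0&&\quad\text{in }\Omega.
\end{alignat}
\end{subequations}
The phase field $\varphi$ is close to $1$ in the tumor and to $-1$ in healthy tissue, $\mu$ is its chemical potential, $\sigma$ is a nutrient, and the control $u$ is the drug concentration. The constants $\PP,\AA,\CC,\BB$ and $\alpha$ are the rates of proliferation, apoptosis, consumption, supply and drug action.

Denote the norm and the inner product of $L^2(\Omega)$ by $\norm{\cdot}$ and $(\cdot,\cdot)$. Given targets $\varphi_Q$ and $\varphi_\Omega$, the running cost and the terminal cost are
\[
\ell(t):=\beta_T+\frac{\beta_Q}{2}\norm{\varphi(t)-\varphi_Q(t)}^2,\qquad
g(v):=\frac{\beta_\Omega}{2}\norm{v-\varphi_\Omega}^2+\frac{\beta_S}{2}\int_\Omega(1+v)\dd x .
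\]
With a drug cost $j$, which in \cite{GLR} is $j(v)=\frac{\beta_u}{2}\norm{v}^2$, the functional to be minimized over controls $u$ and treatment times $\tau\in[0,T]$ is
\begin{equation}\label{J0}
\JJ_0(u,\tau):=\int_0^\tau\big(\ell+j(u)\big)\dd t+g(\varphi(\tau)).
\end{equation}
Its relaxation, for $r>0$ and with $\varphi(t):=\varphi_0$ for $t<0$, is
\begin{equation}\label{Jr}
\JJ_r(u,\tau):=\int_0^\tau\big(\ell+j(u)\big)\dd t+\frac1r\int_{\tau-r}^\tau g(\varphi(t))\dd t.
\end{equation}
In the relaxed functional of \cite{GLR} the drug cost is integrated over $(0,T)$. This only forces $u=0$ after the time $\tau$, and changes neither the minimum nor the minimizers on $(0,\tau)$.

The obstacle that led to \eqref{Jr} is the following. For the quadratic drug cost, the formal derivative of \eqref{J0} with respect to $\tau$ is
\begin{equation}\label{formal}
\ell(\tau)+\frac{\beta_u}{2}\norm{u(\tau)}^2+\Big(\beta_\Omega(\varphi(\tau)-\varphi_\Omega)+\frac{\beta_S}{2},\,\pd_t\varphi(\tau)\Big).
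\end{equation}
For a bounded measurable control, neither $u(\tau)$ nor $\pd_t\varphi(\tau)$ is defined. It is noted in \cite[Section 1]{GLR} that \eqref{formal} could be justified given $\varphi_0\in H^5$, $\sigma_0\in H^3$ and an a priori bound on $\pd_tu$ in $L^2(Q)$. The main theorem there, \cite[Theorem 2.7]{GLR}, is proved for $r>0$ only.

Cavaterra, Rocca and Wu \cite{CRW} and Signori \cite{Sig} later treated the terminal cost $g(\varphi(\tau))$ in models where the control acts on the nutrient, so that $\varphi$ is more regular in time. Both papers integrate the drug cost over $(0,T)$. Both point out that a drug cost over $(0,\tau)$, or a terminal cost on the directly controlled variable, would in their approach need controls in $H^1(0,T;L^2)$. Both features are present in \eqref{J0}. For second order parabolic equations, Raymond and Zidani \cite{RZ} obtained a Hamiltonian condition for the optimal time from a regularity result for the gradient of the state, see also \cite{AR}. Another route is to rescale time to a fixed interval, as in \cite{BPV,KKR}. This gives a condition integrated over time, and it differentiates the time dependent data, whereas $\sigma_S$ in \eqref{state} is only measurable. We know of no earlier result on the optimal time for \eqref{state}, \eqref{J0}, or on the asymptotics of $\JJ_r$ as $r\to0$.

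Our results use the assumptions of \cite{GLR} on the state equations, with $\varphi_Q\in C^0([0,T];L^2)$ and a time independent $\varphi_\Omega\in L^2$.
\begin{enumerate}
\item We prove first order conditions for local minimizers of $\JJ_0$, and compute the one-sided derivatives of the minimal cost as a function of the treatment time (Theorems \ref{thm:FONC} and \ref{thm:value}). Convex constraints on $u(t)$ and convex drug costs are allowed, including spatially constant doses, linear costs and $j=0$.
\item For the quadratic drug cost with box constraints, a local minimizer with $\tau_*>0$ has $\pd_t\varphi_*\in C^0((0,\tau_*];L^2)$, and the derivative in $\tau$ is exactly \eqref{formal} (Theorem \ref{thm:reg}). This is a borderline property. It can fail for continuous controls that are not optimal, and optimal controls need not lie in $H^1(0,\tau_*;L^2)$ (Proposition \ref{prop:sharp}).
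\item Unless $\tau=0$ is optimal, $\min\JJ_r=\min\JJ_0+c_*r+o(r)$ with an explicit $c_*>0$. Limits of global minimizers of $\JJ_r$ obey a selection principle, and changing a relaxed minimizer on its last window makes it optimal for $\JJ_0$ up to $o(r)$. For the quadratic cost we find the profile of the relaxed dose on that window (Theorem \ref{thm:relax}). No uniqueness or second order condition is assumed.
\end{enumerate}

The proofs rest on a Hamiltonian that is smoothed at a scale $\delta$ by the semigroup of the bi-Laplacian. For every admissible control, it describes both functionals on time intervals of length $\delta$. For optimal controls, it satisfies a Cauchy estimate as $\delta\to0$ that is uniform in $r$. Several ingredients are classical. The absolute continuity of the maximized Hamiltonian goes back to Pontryagin's theory \cite{PBGM}, and the semigroup estimates are of the kind found in \cite{Lun}. Theorem \ref{thm:value} is a formula of Danskin's type \cite{Dan}, and selection by a first order term follows the idea of \cite{AB}. The first example in Proposition \ref{prop:sharp} reflects the known failure of maximal regularity in spaces of continuous functions \cite{Bai}.

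\paragraph{Plan of the paper.} Section \ref{sec:main} contains the assumptions and the results. In Section \ref{sec:state} we derive uniform estimates for the states and expand the functionals over short time intervals. Minimizers are constructed in Section \ref{sec:exist}, and the Cauchy estimate is proved in Section \ref{sec:adjoint}. Section \ref{sec:FONC} is devoted to the optimality conditions, Section \ref{sec:relax} to the limit $r\to0$, and Section \ref{sec:examples} to two examples.

\section{General assumptions and main results}\label{sec:main}

\paragraph{Notation.} We write $L^2$, $H^k$ for the spaces over $\Omega$, and $H^2_N:=\{v\in H^2:\pd_\nu v=0\}$. Let $\Lambda:=-\Delta$ with domain $H^2_N$, and
\[
L:=B\Lambda^2,\qquad S(t):=e^{-tL}.
\]
The operator $L$ is self-adjoint and nonnegative with compact resolvent. We have $D(L^{1/4})=H^1$, $D(L^{1/2})=H^2_N$ and $H^3\cap H^2_N\subset D(L^{3/4})$.

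\paragraph{Useful preliminaries.} The spectral theorem gives
\begin{equation}\label{semigroup}
\norm{L^\gamma S(t)v}\le C_\gamma t^{-\gamma}\norm{v}\quad(\gamma\ge0),\qquad
\norm{S(t)v-v}\le t^\gamma\norm{L^\gamma v}\quad(0\le\gamma\le1).
\end{equation}
We use two standard facts, see \cite{LM}. First, the solution of $\pd_ty+Ly=f\in L^2(0,T;L^2)$ with $y(0)\in H^2_N$ lies in $H^1(0,T;L^2)\cap L^2(0,T;D(L))$. Second, if $M\in\{\Lambda,L\}$ and $y,z\in H^1(0,T;L^2)\cap L^2(0,T;D(M))$, then $y,z$ are continuous with values in $D(M^{1/2})$, and $(M^{1/2}y,M^{1/2}z)$ is absolutely continuous with
\begin{equation}\label{product}
\frac{\mathrm d}{\mathrm dt}(M^{1/2}y,M^{1/2}z)=(\pd_ty,Mz)+(My,\pd_tz).
\end{equation}

The following assumption is in force throughout.

\begin{assump}\label{ass}\
\begin{itemize}
\item[$(\mathrm{A1})$] $\varphi_0\in H^3\cap H^2_N$, $\sigma_0\in H^1$, $\sigma_S\in L^\infty(Q)$ and $0\le\sigma_0,\sigma_S\le1$. The targets satisfy $\varphi_Q\in C^0([0,T];L^2)$ and $\varphi_\Omega\in L^2$.
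\item[$(\mathrm{A2})$] $h\in C^2(\R;[0,1])$ is Lipschitz continuous, $h(-1)=0$ and $h(1)=1$. The constants $A,B,\alpha,\beta_T$ are positive, and $\PP,\AA,\BB,\CC,\beta_Q,\beta_\Omega,\beta_S$ are nonnegative.
\item[$(\mathrm{A3})$] $U$ is a closed convex subset of $\Ubox:=\{v\in L^2:0\le v\le1\}$ with $0\in U$. The function $j:U\to[0,\infty)$ is convex, bounded and continuous in the $L^2$-norm, and $j(0)=0$. We set $\Uad:=\{u\in L^2(Q):u(t)\in U\text{ for a.e. }t\}$.
\item[$(\mathrm{A4})$] $\Psi\in C^3(\R)$ is nonnegative, and there is a constant $C_\Psi$ such that $|s|+|\Psi'(s)|\le C_\Psi(1+\Psi(s))$ and $|\Psi''(s)|\le C_\Psi(1+s^2)$ for all $s\in\R$.
\end{itemize}
\end{assump}

We speak of the \emph{quadratic case} if $j(v)=\frac{\beta_u}{2}\norm{v}^2$ with $\beta_u>0$, and $U$ is either $\Ubox$, as in \cite{GLR}, or the set of constant functions in $\Ubox$. The $L^2$-projection onto $U$ is denoted by $\Pi$.

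The only result that we take from \cite{GLR} is the following. Its proof uses no property of the control beyond $u\in L^2(Q)$ and $0\le u\le1$.

\begin{thm}[Well-posedness, {\cite[Theorem 2.1]{GLR}}]\label{thm:state}
For each $u\in\Uad$, the system \eqref{state} has a unique weak solution with $0\le\sigma\le1$ and
\begin{gather*}
\varphi\in L^\infty(0,T;H^2)\cap L^2(0,T;H^3)\cap H^1(0,T;L^2),\quad \mu\in L^\infty(0,T;L^2)\cap L^2(0,T;H^2),\\
\sigma\in L^\infty(0,T;H^1)\cap L^2(0,T;H^2)\cap H^1(0,T;L^2).
\end{gather*}
These norms are bounded independently of $u$. For two controls and all $s\in(0,T]$,
\begin{equation}\label{ctsdep}
\norm{(\varphi_1-\varphi_2)(s)}+\norm{(\sigma_1-\sigma_2)(s)}+\norm{\varphi_1-\varphi_2}_{L^2(0,s;H^2)}\le C\norm{u_1-u_2}_{L^2(0,s;L^2)}.
\end{equation}
\end{thm}

\begin{thm}[Existence of a minimizer]\label{thm:exist}
For each $r\ge0$, the functional $\JJ_r$ attains its minimum $m_r$ on $\Uad\times[0,T]$. For each fixed $\tau$, the functional $\JJ_r(\cdot,\tau)$ attains its minimum on $\Uad$.
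\end{thm}

For $z\in L^2$ and $v\in U$ we define
\begin{equation}\label{G}
G(z):=\max_{w\in U}\{(z,w)-j(w)\},\qquad E(z,v):=G(z)-(z,v)+j(v)\ge0.
\end{equation}
The maximum exists by weak compactness. The function $G$ is convex and Lipschitz continuous with $G(0)=0$, and $E$ is Lipschitz continuous in $z$, uniformly in $v$. Approximating by step functions, we see that for every continuous $z:[t_1,t_2]\to L^2$,
\begin{equation}\label{step}
\inf_{u\in\Uad}\int_{t_1}^{t_2}E(z(t),u(t))\dd t=0 .
\end{equation}
In the quadratic case the maximizer in \eqref{G} is $\Pi(z/\beta_u)$.

To a control $u$ with state $(\varphi,\mu,\sigma)$ we associate the functions
\[
a:=\beta_\Omega(\varphi-\varphi_\Omega)+\frac{\beta_S}{2},\qquad \xi:=\alpha h(\varphi)a,\qquad N:=A\Delta\Psi'(\varphi)+(\PP\sigma-\AA)h(\varphi).
\]
They belong to $C^0([0,T];L^2)$ by Lemma \ref{lem:state} below, and $a(t)$ is the gradient of $g$ at $\varphi(t)$. For $\delta>0$, the smoothed Hamiltonian and its upper limit are
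\begin{equation}\label{Ham}
\begin{aligned}
\HH_\delta(u,t)&:=\ell(t)+\big(a(t),N(t)-LS(\delta)\varphi(t)\big)-G(\xi(t)),\\
\HH(u,t)&:=\limsup_{\delta\to0}\HH_\delta(u,t).
\end{aligned}
\end{equation}
By \eqref{ctsdep}, they depend only on the restriction of $u$ to $(0,t)$. We write $u^{[t]}$ for the control that equals $u$ on $(0,t)$ and equals a fixed maximizer in the definition of $G(\xi(t))$ on $(t,T)$.

For $r\ge0$ and $\tau\in(r,T]$, the adjoint system on $(0,\tau)$ is
\begin{subequations}\label{adjoint}
\begin{align}
-\pd_tp+Lp&=k+b_r,\\
-\pd_t\rho+\Lambda\rho+(\BB+\CC h(\varphi))\rho&=\PP h(\varphi)p,\qquad\rho(\tau)=0,
\end{align}
\end{subequations}
where
\[
k:=A\Psi''(\varphi)\Delta p+h'(\varphi)(\PP\sigma-\AA-\alpha u)p-\CC h'(\varphi)\sigma\rho+\beta_Q(\varphi-\varphi_Q).
\]
If $r=0$, then $b_0:=0$ and $p(\tau)=a(\tau)$. If $r>0$, then $b_r:=r^{-1}\chi_{(\tau-r,\tau)}a$ and $p(\tau)=0$. Unique solvability is shown in Lemma \ref{lem:adjoint}.

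Local minimizers are understood with respect to the norm of $L^2(Q)\times\R$. A subscript $*$ marks the quantities associated to $u_*$.

\begin{thm}[First order necessary optimality conditions]\label{thm:FONC}
Let $(u_*,\tau_*)$ be a local minimizer of $\JJ_0$ on $\Uad\times[0,T]$. Then
\begin{equation}\label{FONCtau}
\HH(u_*,\tau_*)\ \begin{cases}\ge0&\text{if }\tau_*=0,\\=0&\text{if }\tau_*\in(0,T),\\\le0&\text{if }\tau_*=T.\end{cases}
\end{equation}
If $\tau_*>0$ and $(p,\rho)$ solves \eqref{adjoint} with $r=0$, then for a.e.\ $t\in(0,\tau_*)$,
\begin{equation}\label{FONCu}
u_*(t)\ \text{ maximizes }\ v\mapsto\big(\alpha h(\varphi_*(t))p(t),v\big)-j(v)\ \text{ on }U.
\end{equation}
Moreover, for $\tau_*>0$ the upper limit defining $\HH(u_*,\tau_*)$ is a finite limit, and $\tau\mapsto\JJ_0(u_*^{[\tau_*]},\tau)$ is differentiable at $\tau_*$ (from the left if $\tau_*=T$) with derivative $\HH(u_*,\tau_*)$.
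\end{thm}

\begin{thm}[One-sided derivatives of the minimal cost]\label{thm:value}
Let $V(\tau)$ be the minimum of $\JJ_0(\cdot,\tau)$ on $\Uad$, and let $M(\tau)$ be the set of its minimizers. At every $\tau\in(0,T)$, the right and left derivatives of $V$ exist and are given by
\[
V'_+(\tau)=\min_{u\in M(\tau)}\HH(u,\tau),\qquad V'_-(\tau)=\max_{u\in M(\tau)}\HH(u,\tau).
\]
\end{thm}

In the quadratic case the smoothing in \eqref{Ham} can be removed.

\begin{thm}[Regularity up to the treatment time]\label{thm:reg}
In the quadratic case, let $(u_*,\tau_*)$ be a local minimizer of $\JJ_0$ with $\tau_*>0$. Then $u_*=\Pi(\alpha h(\varphi_*)p/\beta_u)$ on $(0,\tau_*)$, and the restrictions to this interval satisfy
\[
u_*\in C^0([0,\tau_*];L^2),\qquad \pd_t\varphi_*\in C^0((0,\tau_*];L^2),\qquad\mu_*\in C^0((0,\tau_*];H^2).
\]
The number $\HH(u_*,\tau_*)$ in \eqref{FONCtau} equals \eqref{formal} evaluated at $(\varphi_*,u_*,\tau_*)$.
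\end{thm}

To describe the limit $r\to0$, let $\MM$ be the set of global minimizers of $\JJ_0$, and set
\begin{equation}\label{kappa}
\kappa(u,t):=\frac12\ell(t)+\frac12G(\xi(t))-\int_0^1G(\theta\xi(t))\dd\theta,\qquad c(u,t):=\kappa(u,t)+\frac12|\HH(u,t)|.
\end{equation}
Convexity gives $G(\theta z)\le\theta G(z)$ for $\theta\in[0,1]$, and hence $\kappa\ge\beta_T/2$. By \eqref{FONCtau}, $c=\kappa$ at minimizers with $0<\tau<T$.

\begin{thm}[First order cost of relaxation]\label{thm:relax}
If $m_0=g(\varphi_0)$, that is, if $\tau=0$ is optimal, then $m_r=m_0$ for all $r>0$. Suppose instead that $m_0<g(\varphi_0)$, and let $(u_r,\tau_r)$ be any global minimizers of $\JJ_r$. Then the following holds as $r\to0$.
\begin{enumerate}
\item[$(\mathrm{i})$] The function $c$ attains its minimum $c_*\ge\beta_T/2$ on $\MM$, and
\[
m_r=m_0+c_*r+o(r).
\]
\item[$(\mathrm{ii})$] Every sequence $r\to0$ has a subsequence along which $u_r\rightharpoonup u_*$ in $L^2(Q)$ and $\tau_r\to\tau_*$. Every such limit belongs to $\MM$ and satisfies $c(u_*,\tau_*)=c_*$.
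\item[$(\mathrm{iii})$] The corrected controls $\hat u_r:=u_r^{[\tau_r-r]}$ satisfy $\JJ_0(\hat u_r,\tau_r)=m_0+o(r)$.
\item[$(\mathrm{iv})$] In the quadratic case, along any subsequence as in $(\mathrm{ii})$,
\[
\int_0^1\big\|u_r(\tau_r-\theta r)-\Pi\big(\theta\xi_*(\tau_*)/\beta_u\big)\big\|^2\dd\theta\to0 .
\]
\end{enumerate}
\end{thm}

\begin{remark}
In the setting of \cite{GLR}, that is, the quadratic case with $U=\Ubox$, direct integration gives
\[
\kappa(u,t)=\frac{\ell(t)}2+\beta_u\int_\Omega d\Big(\frac{\xi(t)}{\beta_u}\Big)\dd x,\qquad
d(s)=\begin{cases}0,&s\le0,\\ s^2/12,&0\le s\le1,\\ 1/4-1/(6s),&s\ge1.\end{cases}
\]
The profile in $(\mathrm{iv})$ runs from the unrelaxed final dose $u_*(\tau_*)$ at $\theta=1$ down to zero at $\theta=0$. This tapering of the dose is produced by the relaxation.
\end{remark}

The last result shows the limits of Theorems \ref{thm:FONC} and \ref{thm:reg}.

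\begin{prop}[Sharpness]\label{prop:sharp}
For each of the following statements there are data satisfying Assumption \ref{ass}, in the quadratic case with $U=\Ubox$, for which it holds.
\begin{enumerate}
\item[$(\mathrm{i})$] There is a control $u\in\Uad\cap C^0(\overline Q)$ such that $\JJ_0(u,\cdot)$ has unbounded left difference quotients at some $\tau\in(0,T)$.
\item[$(\mathrm{ii})$] Every global minimizer of $\JJ_0$ has $\tau_*>0$, and $u_*:[0,\tau_*]\to L^2$ is not H\"older continuous with any exponent. In particular $u_*\notin H^1(0,\tau_*;L^2)$.
\end{enumerate}
\end{prop}

\section{Results on the state equations}\label{sec:state}

We fix a small $t_0>0$. The letter $C$ denotes constants, and $\omega$ denotes nondecreasing functions with $\omega(0+)=0$. Both may change from line to line. They depend only on the data and on $t_0$, and never on the control, the times or $r$. We always take $0<\delta\le t_0$.

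\subsection{Uniform estimates}

\begin{lemma}\label{lem:state}
For $u\in\Uad$ we have $\varphi\in L^2(0,T;D(L))$ and
\begin{equation}\label{abstract}
\pd_t\varphi+L\varphi=f:=N-\alpha h(\varphi)u,\qquad\norm{f}_{L^\infty(0,T;L^2)}\le C.
\end{equation}
For $t,t'\in[0,T]$,
\begin{gather}
\norm{L^{3/4}\varphi(t)}\le C,\qquad\norm{\varphi(t)-\varphi(t')}\le C|t-t'|^{3/4},\label{holder}\\
\norm{L^{3/2}S(s)\varphi(t)}\le Cs^{-1/2}\quad\text{if }t\ge t_0\text{ and }0<s\le T.\label{zygmund}
\end{gather}
If $u_n\rightharpoonup u$ in $L^2(Q)$ with $u_n\in\Uad$, then the states $\varphi_n$ converge to $\varphi$ in $C^0([0,T];H^2)$, and the associated functions $\ell$, $a$, $\xi$, $N$ converge in $C^0([0,T])$ or $C^0([0,T];L^2)$, respectively.
\end{lemma}

\begin{proof}
We have $\Delta\Psi'(v)=\Psi''(v)\Delta v+\Psi'''(v)|\nabla v|^2$ and $H^2\subset C^0(\overline\Omega)\cap W^{1,4}$. So $v\mapsto\Psi'(v)$ is continuous on $H^2_N$ and maps bounded sets to bounded sets. By Theorem \ref{thm:state}, $B\Lambda\varphi=\mu-A\Psi'(\varphi)\in L^2(0,T;H^2_N)$, and \eqref{abstract} follows. Thus, for $0\le t\le t+s\le T$,
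\begin{equation}\label{duhamel}
\varphi(t+s)=S(s)\varphi(t)+\int_0^sS(s-s')f(t+s')\dd s'.
\end{equation}
Starting from time $0$ and using \eqref{semigroup} and $\varphi_0\in D(L^{3/4})$, we obtain
\[
\norm{L^{3/4}\varphi(t)}\le C+C\int_0^t\varsigma^{-3/4}\dd\varsigma,\qquad
\norm{L^{3/2}S(s)\varphi(t)}\le Ct^{-3/4}+C\int_0^t(s+\varsigma)^{-3/2}\dd\varsigma .
\]
This proves \eqref{zygmund} and the first bound in \eqref{holder}. The second follows from \eqref{duhamel} and \eqref{semigroup} with $\gamma=3/4$.

By \eqref{holder}, interpolation and the Arzel\`a--Ascoli theorem, the states $\varphi$ form a relatively compact subset of $C^0([0,T];H^2)$. Likewise, the states $\sigma$ are relatively compact in $C^0([0,T];L^2)$. If $u_n\rightharpoonup u$, we can therefore pass to the limit in \eqref{state} along subsequences, and uniqueness identifies the limit. The convergence of $\ell,a,\xi,N$ follows.
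\end{proof}

Since $\Uad$ is weakly compact, the functions $\ell,a,\xi,N$ are equicontinuous in time, and all values $a(t)$ lie in one compact subset of $L^2$. The operators $S(s)-I$, $s^{1/2}L^{1/2}S(s)$ and $sLS(s)$ are uniformly bounded and tend strongly to zero as $s\to0$. They therefore tend to zero uniformly on that subset:
\begin{equation}\label{compact}
\norm{S(s)a(t)-a(t)}+s^{1/2}\norm{L^{1/2}S(s)a(t)}+s\norm{LS(s)a(t)}\le\omega(s).
\end{equation}

\subsection{Expansions over short time intervals}

For a general control, $\HH_\delta$ need not converge as $\delta\to0$. It does, however, vary slowly.

\begin{lemma}\label{lem:slow}
For $u\in\Uad$, $t\in[t_0,T]$ and $0<s\le\delta$,
\begin{align}
|\HH_s(u,t)-\HH_\delta(u,t)|&\le\omega(\delta)\log(\delta/s),\label{slow1}\\
|\HH_\delta(u,t+\delta)-\HH_\delta(u,t)|&\le\omega(\delta)\qquad\text{if }t+\delta\le T.\label{slow2}
\end{align}
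\end{lemma}

\begin{proof}
By \eqref{zygmund} and \eqref{compact},
\begin{equation}\label{dH}
|\pd_s\HH_s(u,t)|=\big|\big(L^{1/2}S(s/2)a(t),L^{3/2}S(s/2)\varphi(t)\big)\big|\le\omega(s)/s,
\end{equation}
and \eqref{slow1} follows by integration. In \eqref{slow2}, the terms $\ell$, $(a,N)$ and $G(\xi)$ are equicontinuous. By \eqref{duhamel}, the increment of the remaining term $(a,LS(\delta)\varphi)$ equals
\begin{multline*}
\big(a(t+\delta)-a(t),LS(\delta)\varphi(t+\delta)\big)+\big(\HH_\delta(u,t)-\HH_{2\delta}(u,t)\big)\\
+\int_0^\delta\big(LS(2\delta-s)a(t),f(t+s)\big)\dd s.
\end{multline*}
The first term is bounded by $C\delta^{3/4}\delta^{-1/4}$, due to \eqref{holder}. The second is bounded by $\omega(2\delta)\log2$, due to \eqref{dH}. The third is bounded by $C\delta\norm{LS(\delta)a(t)}\le\omega(\delta)$.
\end{proof}

\begin{lemma}\label{lem:exp}
For $u\in\Uad$ and $t_0\le t\le T-\delta$,
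\begin{align}
\JJ_0(u,t+\delta)&=\JJ_0(u,t)+\delta\HH_\delta(u,t)+\int_t^{t+\delta}E(\xi(t),u(s))\dd s+O(\delta\omega(\delta)),\label{exp0}\\
\JJ_\delta(u,t+\delta)&=\JJ_0(u,t)+\delta\Big(\frac12\HH_\delta(u,t)+\kappa(u,t)\Big)\notag\\
&\qquad+\delta\int_0^1E\big(\theta\xi(t),u(t+\delta-\theta\delta)\big)\dd\theta+O(\delta\omega(\delta)).\label{expr}
\end{align}
For $t=0$, formula \eqref{exp0} holds with $\delta\HH_\delta(u,0)$ replaced by $\int_0^\delta\HH_s(u,0)\dd s$.
\end{lemma}

\begin{proof}
Let $t\ge0$ and $0<s\le\delta$, and put
\[
D_s:=\big(a(t),N(t)-LS(s)\varphi(t)\big)=\HH_s(u,t)-\ell(t)+G(\xi(t)).
\]
With $y:=\varphi(t+s)-\varphi(t)$, we have $g(\varphi(t+s))-g(\varphi(t))=(a(t),y)+\frac{\beta_\Omega}2\norm{y}^2$, and $\norm{y}^2\le C\delta^{3/2}$. By \eqref{duhamel},
\[
y=-\int_0^sLS(s')\varphi(t)\dd s'+\int_0^sS(s-s')f(t+s')\dd s'.
\]
By \eqref{compact} and equicontinuity,
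\[
\big(a(t),S(s-s')f(t+s')\big)=(a(t),N(t))-(\xi(t),u(t+s'))+O(\omega(\delta)).
\]
Hence
\begin{equation}\label{expg}
g(\varphi(t+s))-g(\varphi(t))=\int_0^sD_{s'}\dd s'-\int_t^{t+s}(\xi(t),u(s'))\dd s'+O(\delta\omega(\delta)).
\end{equation}
If $t\ge t_0$, then \eqref{slow1} and $\int_0^\delta\log(\delta/s')\dd s'=\delta$ allow us to replace the first integral by $sD_\delta$.

Taking $s=\delta$ and adding $\int_t^{t+\delta}(\ell+j(u))\dd s$ gives both versions of \eqref{exp0}. If instead we average \eqref{expg} over $s\in(0,\delta)$ and use Fubini's theorem, we find that $\JJ_\delta(u,t+\delta)-\JJ_0(u,t)$ equals
\[
\delta\ell(t)+\frac\delta2D_\delta+\delta\int_0^1\Big[j\big(u(t+\delta-\theta\delta)\big)-\big(\theta\xi(t),u(t+\delta-\theta\delta)\big)\Big]\dd\theta+O(\delta\omega(\delta)).
\]
By \eqref{G} and \eqref{kappa}, this is \eqref{expr}.
\end{proof}

\section{Existence of a minimizer}\label{sec:exist}

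Let $u_n\in\Uad$, $u_n\rightharpoonup u$ and $\tau_n\to\tau$. By Lemma \ref{lem:state}, the terms of $\JJ_r(u_n,\tau_n)$ that involve $\ell$ and $g$ converge. Since $j$ is bounded, we may replace $\tau_n$ by $\tau$ in the drug cost at the price of an error $o(1)$. The functional $u\mapsto\int_0^\tau j(u)\dd t$ is convex and continuous on $\Uad$, hence weakly lower semicontinuous. Therefore
\begin{equation}\label{lsc}
\JJ_r(u,\tau)\le\liminf_{n\to\infty}\JJ_r(u_n,\tau_n).
\end{equation}
As $\Uad\times[0,T]$ is weakly sequentially compact, Theorem \ref{thm:exist} follows. For later use, we note that \eqref{holder} implies
\begin{equation}\label{crude}
|\JJ_r(u,\tau)-\JJ_0(u,\tau)|\le Cr^{3/4},\qquad|\JJ_0(u,\tau)-\JJ_0(u,\tau')|\le C|\tau-\tau'|^{3/4}.
\end{equation}

\section{The adjoint system and the Hamiltonian}\label{sec:adjoint}

Let $\pi_0$ be the Dirac measure at $\tau$. For $r>0$, let $\pi_r$ be the uniform probability measure on $(\tau-r,\tau)$.

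\subsection{Unique solvability and the condition for the control}

\begin{lemma}\label{lem:adjoint}
Let $u\in\Uad$ and $0\le r<\tau\le T$. The system \eqref{adjoint} has a unique weak solution with $(p,\rho)\in L^2(0,\tau;H^2_N\times H^1)\cap H^1(0,\tau;(H^2_N\times H^1)^*)$. It satisfies
\begin{equation}\label{adjbound}
\norm{p}_{C^0([0,\tau];L^2)}+\norm{p}_{L^2(0,\tau;H^2)}+\norm{\rho}_{C^0([0,\tau];L^2)}+\norm{k}_{L^2(0,\tau;L^2)}\le C
\end{equation}
and, for $0\le t\le\tau-r$,
\begin{equation}\label{adjduhamel}
p(t)=\int S(s-t)a(s)\dd\pi_r(s)+\int_t^\tau S(s-t)k(s)\dd s.
\end{equation}
Moreover, $p\in H^1(0,t;L^2)\cap L^2(0,t;D(L))$ for every $t<\tau$.
\end{lemma}

\begin{proof}
The coefficients of \eqref{adjoint} are uniformly bounded. The associated bilinear form is therefore bounded on $H^2_N\times H^1$ and, by Young's inequality, coercive up to a multiple of the squared $L^2\times L^2$-norm. Lions' theorem on linear parabolic problems \cite{LM} gives existence and uniqueness. Testing with $(p,\rho)$ yields
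\[
-\frac{\mathrm d}{\mathrm dt}\big(\norm p^2+\norm\rho^2\big)+B\norm{\Delta p}^2\le C(1+\norm{b_r})\big(1+\norm p^2+\norm\rho^2\big).
\]
Since $\norm{p(\tau)}+\int_0^\tau\norm{b_r}\dd t\le C$ uniformly in $r$, Gronwall's inequality gives \eqref{adjbound}. Formula \eqref{adjduhamel} is Duhamel's formula. Finally, $p-S(\tau-\cdot)p(\tau)$ has zero terminal value and a right-hand side in $L^2(0,\tau;L^2)$, while $S(\tau-t)p(\tau)$ is smooth for $t<\tau$. This proves the last assertion.
\end{proof}

We call $(u,\tau)$ an \emph{$r$-extremal} if $\tau>r$ and the solution of \eqref{adjoint} satisfies
\begin{equation}\label{extremal}
E\big(\alpha h(\varphi(t))p(t),u(t)\big)=0\quad\text{for a.e. }t\in(0,\tau).
\end{equation}

\begin{lemma}\label{lem:max}
If $0\le r<\tau$ and $u$ is a local minimizer of $\JJ_r(\cdot,\tau)$, then $(u,\tau)$ is an $r$-extremal.
\end{lemma}

\begin{proof}
Let $\tilde u\in\Uad$ and $u^\eps:=u+\eps(\tilde u-u)$ for $0<\eps<1$. Put $y:=\varphi^\eps-\varphi$ and $z:=\sigma^\eps-\sigma$. Taylor's formula gives, in the weak sense,
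\begin{align*}
\pd_ty+Ly&=-A\Lambda\big(\Psi''(\varphi)y+R_1\big)+h'(\varphi)(\PP\sigma-\AA-\alpha u)y\\
&\qquad+\PP h(\varphi)z-\eps\alpha h(\varphi)(\tilde u-u)+R_2,\\
\pd_tz+\Lambda z&=-(\BB+\CC h(\varphi))z-\CC h'(\varphi)\sigma y+R_3,
\end{align*}
with $|R_i|\le C|y|(|y|+|z|+\eps)$. By \eqref{ctsdep} and $H^2\subset L^\infty$,
\[
\norm{R_i}_{L^2(Q)}\le C\norm y_{L^2(0,T;H^2)}\big(\norm y_{L^\infty(0,T;L^2)}+\norm z_{L^\infty(0,T;L^2)}+\eps\big)\le C\eps^2.
\]
We test these equations with $p$ and $\rho$, test \eqref{adjoint} with $y$ and $z$, and subtract. Using $y(0)=z(0)=0$ and \eqref{adjbound}, we obtain
\[
\int(a,y)\dd\pi_r+\beta_Q\int_0^\tau(\varphi-\varphi_Q,y)\dd t=-\eps\int_0^\tau\big(\alpha h(\varphi)p,\tilde u-u\big)\dd t+O(\eps^2).
\]
Up to $O(\eps^2)$, the left-hand side is the increment of the terms of $\JJ_r$ that involve $\ell$ and $g$. Since $j$ is convex, for small $\eps$ we have
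\[
0\le\JJ_r(u^\eps,\tau)-\JJ_r(u,\tau)\le\eps\int_0^\tau\Big[E(\alpha h(\varphi)p,\tilde u)-E(\alpha h(\varphi)p,u)\Big]\dd t+O(\eps^2).
\]
Divide by $\eps$, let $\eps\to0$, and take the infimum over $\tilde u$. By \eqref{step} and $E\ge0$, we obtain \eqref{extremal}.
\end{proof}

\subsection{A Cauchy estimate that is uniform in the relaxation parameter}

The next estimate is the main step. Its conclusion does not involve the adjoint variables, so it can be combined directly with weak convergence of controls.

\begin{prop}\label{prop:cauchy}
Let $r\ge0$, and let $(u,\tau)$ be an $r$-extremal with $\tau\ge2t_0$. If $0<\delta'\le\delta\le t_0$ and $r\le\delta'$, then
\begin{equation}\label{cauchy}
|\HH_\delta(u,\tau-\delta)-\HH_{\delta'}(u,\tau-\delta')|\le\omega(\delta),\qquad\norm{p(\tau-\delta)-a(\tau-\delta)}\le\omega(\delta).
\end{equation}
\end{prop}

\begin{proof}
On $[0,\tau-\delta']$ we have $b_r=0$. On this interval we consider the continuous function
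\[
K:=(p,N)-(L^{1/2}p,L^{1/2}\varphi)-G(\alpha h(\varphi)p).
\]

\paragraph{First estimate.} We show that $K$ is H\"older continuous, uniformly in all parameters. Apply \eqref{product} with $M=\Lambda$ to $p$ and $\Psi'(\varphi)$, and note that $(\PP\sigma-\AA)h(\varphi)\in H^1(0,T;L^2)$. This gives
\[
\frac{\mathrm d}{\mathrm dt}(p,N)=(\pd_tp,N)+\big(A\Psi''(\varphi)\Delta p+h'(\varphi)(\PP\sigma-\AA)p,\pd_t\varphi\big)+\PP(h(\varphi)p,\pd_t\sigma).
\]
Next, \eqref{product} with $M=L$, together with $L\varphi=f-\pd_t\varphi$ and $Lp=\pd_tp+k$, gives
\[
\frac{\mathrm d}{\mathrm dt}(L^{1/2}p,L^{1/2}\varphi)=(\pd_tp,f)+(k,\pd_t\varphi).
\]
Since $p\in L^2(0,\tau;L^\infty)$, the function $z:=\alpha h(\varphi)p$ lies in $W^{1,1}(0,\tau-\delta';L^2)$. So $G(z)$ is absolutely continuous. For a.e.\ $t$, the nonnegative function $s\mapsto E(z(s),u(t))$ vanishes at $s=t$ by \eqref{extremal}, and is differentiable there. Its derivative at $t$ is thus zero, which means
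\[
\frac{\mathrm d}{\mathrm dt}G(z)=(\pd_tz,u)=(\pd_tp,\alpha h(\varphi)u)+(\alpha uh'(\varphi)p,\pd_t\varphi).
\]
When we combine the three identities, the terms with $\pd_tp$ cancel, because $f=N-\alpha h(\varphi)u$. Inserting the definition of $k$, we are left with
\[
K'=\PP(h(\varphi)p,\pd_t\sigma)+\big(\CC h'(\varphi)\sigma\rho-\beta_Q(\varphi-\varphi_Q),\pd_t\varphi\big).
\]
By Theorem \ref{thm:state} and \eqref{adjbound}, $K'$ is bounded in $L^2(0,\tau-\delta')$. Hence
\begin{equation}\label{Kholder}
|K(\tau-\delta)-K(\tau-\delta')|\le C\delta^{1/2}.
\end{equation}

\paragraph{Second estimate.} Let $t:=\tau-\delta$. By \eqref{adjduhamel}, $p(t)=p_1+p_2$ with
\[
p_1:=\int S(s-t)a(t)\dd\pi_r(s),\quad
p_2:=\int S(s-t)\big(a(s)-a(t)\big)\dd\pi_r(s)+\int_t^\tau S(s-t)k(s)\dd s.
\]
From \eqref{semigroup}, \eqref{holder} and \eqref{adjbound} we get
\[
\norm{p_2}+\norm{L^{1/4}p_2}\le C\int(s-t)^{-1/4+3/4}\dd\pi_r(s)+C\Big(\int_0^\delta s^{-1/2}\dd s\Big)^{1/2}\le C\delta^{1/4}.
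\]
Together with \eqref{compact}, this proves the second inequality in \eqref{cauchy}. It also gives
\[
(L^{1/2}p(t),L^{1/2}\varphi(t))=(L^{1/4}p(t),L^{3/4}\varphi(t))=\int\big(a(t),LS(s-t)\varphi(t)\big)\dd\pi_r(s)+O(\delta^{1/4}).
\]
In the other two terms of $K(t)$ we replace $p(t)$ by $a(t)$, and obtain
\[
\ell(t)+K(t)=\int\HH_{s-t}(u,t)\dd\pi_r(s)+O(\omega(\delta)).
\]
We have $\int\log(\delta/(s-t))\dd\pi_r(s)\le1$. Indeed, the integral vanishes if $r=0$. If $r>0$, it is the mean of the decreasing function $\log(\delta/\cdot)$ over $(\delta-r,\delta)$, which is at most its mean over $(0,\delta)$. Thus \eqref{slow1} yields
\[
\ell(\tau-\delta)+K(\tau-\delta)=\HH_\delta(u,\tau-\delta)+O(\omega(\delta)).
\]
The same holds with $\delta'$ in place of $\delta$. Now \eqref{Kholder} and the equicontinuity of $\ell$ give the first inequality in \eqref{cauchy}.
\end{proof}

\section{First order necessary optimality conditions}\label{sec:FONC}

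\subsection{Differentiability with respect to time}

Let $(u,\tau)$ be a $0$-extremal with $\tau\ge2t_0$. By Proposition \ref{prop:cauchy}, $\HH_\delta(u,\tau-\delta)$ has a finite limit as $\delta\to0$. By \eqref{slow2}, $\HH_\delta(u,\tau)$ has the same limit, and
\begin{equation}\label{Hlimit}
|\HH_\delta(u,\tau-\delta)-\HH(u,\tau)|+|\HH_\delta(u,\tau)-\HH(u,\tau)|\le\omega(\delta).
\end{equation}
For a.e.\ $s\in(\tau-\delta,\tau)$, it follows from \eqref{extremal}, the second inequality in \eqref{cauchy} and equicontinuity that
\[
E(\xi(\tau-\delta),u(s))\le C\norm{\xi(\tau-\delta)-\alpha h(\varphi(s))p(s)}\le\omega(\delta).
\]
For $s>\tau$ we have $E(\xi(\tau),u^{[\tau]}(s))=0$ by definition. Applying \eqref{exp0} to $u^{[\tau]}$ at $t=\tau-\delta$ and at $t=\tau$, we obtain
\begin{equation}\label{diff}
\JJ_0(u^{[\tau]},\tau\pm\delta)=\JJ_0(u,\tau)\pm\delta\HH(u,\tau)+O(\delta\omega(\delta)),
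\end{equation}
where the upper sign requires $\tau+\delta\le T$.

\begin{proof}[Proof of Theorem \ref{thm:FONC}]
The control that equals $u_*^{[\tau_*]}$ on $(0,\tau_*+\delta)$ and $u_*$ afterwards tends to $u_*$ in $L^2(Q)$ as $\delta\to0$. Local minimality therefore gives
\begin{equation}\label{localmin}
\JJ_0(u_*^{[\tau_*]},\tau)\ge\JJ_0(u_*,\tau_*)\quad\text{for all }\tau\in[0,T]\text{ near }\tau_*.
\end{equation}
If $\tau_*>0$, choose $t_0\le\tau_*/2$. By Lemma \ref{lem:max}, $(u_*,\tau_*)$ is a $0$-extremal, which is \eqref{FONCu}. The other assertions follow from \eqref{Hlimit}, \eqref{diff} and \eqref{localmin}. If $\tau_*=0$, then \eqref{localmin} and the last assertion of Lemma \ref{lem:exp} give $\int_0^\delta\HH_s(u_*,0)\dd s\ge-\delta\omega(\delta)$. Hence $\limsup_{s\to0}\HH_s(u_*,0)\ge0$.
\end{proof}

\subsection{Stability of the Hamiltonian}

\begin{lemma}\label{lem:stable}
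Let $(u_n,\tau_n)$ be $r_n$-extremals, and let $\delta_n>0$ satisfy $r_n\le\delta_n\to0$. Suppose that $u_n\rightharpoonup u$ and $\tau_n\to\tau>0$, where $(u,\tau)$ is a $0$-extremal. Then $\HH_{\delta_n}(u_n,\tau_n-\delta_n)\to\HH(u,\tau)$. If all $r_n$ vanish, then also $\HH(u_n,\tau_n)\to\HH(u,\tau)$.
\end{lemma}

\begin{proof}
Choose $t_0<\tau/2$. For fixed $\delta$ the operator $LS(\delta)$ is bounded on $L^2$, so Lemma \ref{lem:state} gives $\HH_\delta(u_n,\tau_n-\delta)\to\HH_\delta(u,\tau-\delta)$. By \eqref{cauchy} and \eqref{Hlimit},
\[
\limsup_{n\to\infty}|\HH_{\delta_n}(u_n,\tau_n-\delta_n)-\HH(u,\tau)|\le2\omega(\delta).
\]
Now let $\delta\to0$. The second assertion follows from the first and \eqref{Hlimit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
By Lemma \ref{lem:max} and \eqref{diff}, for all $s\ge2t_0$ and $u\in M(s)$,
\begin{equation}\label{semiconcave}
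V(s\pm\delta)\le V(s)\pm\delta\HH(u,s)+\delta\omega(\delta),
\end{equation}
provided that $s\pm\delta\le T$. Fix $t_0<\tau/2$. We use \eqref{semiconcave} at $s=\tau$ with any $u\in M(\tau)$, and at $s=\tau+\delta$ with some $u_\delta\in M(\tau+\delta)$. This gives
\[
\HH(u_\delta,\tau+\delta)-\omega(\delta)\le\frac{V(\tau+\delta)-V(\tau)}{\delta}\le\HH(u,\tau)+\omega(\delta).
\]
By \eqref{crude}, $V$ is continuous. So, by \eqref{lsc}, every weak limit point $\bar u$ of $u_\delta$ as $\delta\to0$ lies in $M(\tau)$. Along the corresponding subsequence, the left-hand side tends to $\HH(\bar u,\tau)$ by Lemma \ref{lem:stable}. Thus $\bar u$ minimizes $\HH(\cdot,\tau)$ on $M(\tau)$, and the difference quotients converge to this minimum. The same argument with $\tau-\delta$, in which the inequalities are reversed, gives the left derivative.
\end{proof}

\subsection{Regularity and simplification of the condition for the time}

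\begin{proof}[Proof of Theorem \ref{thm:reg}]
We drop the subscript $*$. The projection formula is \eqref{FONCu}. It shows that $u$, and hence $f$, belongs to $C^0([0,\tau];L^2)$. Write
\[
f=w-\Lambda\psi,\qquad w:=(\PP\sigma-\AA-\alpha u)h(\varphi),\qquad\psi:=A\Psi'(\varphi).
\]
For $0<\eps<t_0<\tau$, the function $t\mapsto\int_\eps^tLS(s)f(t-s)\dd s$ is continuous on $[t_0,\tau]$ with values in $L^2$. We show that it converges uniformly as $\eps\to0$.

\paragraph{First estimate.} We have
\[
\int_\eps^tLS(s)\Lambda\psi(t-s)\dd s=\int_\eps^t\Lambda LS(s)\big(\psi(t-s)-\psi(t)\big)\dd s+\big(S(\eps)-S(t)\big)\Lambda\psi(t).
\]
By \eqref{semigroup} and \eqref{holder}, the integrand on the right has norm at most $Cs^{-3/2+3/4}$, which is integrable. Since $\Lambda\psi\in C^0([0,\tau];L^2)$, the last term also converges uniformly.

\paragraph{Second estimate.} The projection $\Pi$ truncates a function, or its mean, to $[0,1]$. So $\norm{\Pi z}_{H^1}\le C(1+\norm z_{H^1})$. Multiplication by $h(\varphi(t))$ is uniformly bounded on $H^1$, because $\nabla\varphi(t)$ is bounded in $L^3$. Using \eqref{adjduhamel} and \eqref{adjbound}, we find that for $t<\tau$,
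\begin{equation}\label{H1}
\norm{u(t)}_{H^1}+\norm{w(t)}_{H^1}\le C\big(1+\norm{p(t)}_{H^1}\big)\le C\big(1+q(\tau-t)\big),
\end{equation}
where $q(s):=\norm{L^{1/4}S(s)a(\tau)}$ is nonincreasing. The spectral theorem and the substitution $s\mapsto s/\lambda$ at each positive eigenvalue $\lambda$ of $L$ give
\[
\int_0^\infty s^{-1/2}q(s)^2\dd s\le C\norm{a(\tau)}^2,\qquad\int_0^\infty s^{1/2}\norm{L^{3/4}S(s)v}^2\dd s\le C\norm v^2\quad(v\in L^2).
\]
For $t\le\tau$ we have $q(\tau-t+s)\le q(s)$. So, for $0<\eps'<\eps$ and $v\in L^2$, the Cauchy--Schwarz inequality yields
\begin{align*}
\Big|\Big(v,\int_{\eps'}^\eps LS(s)w(t-s)\dd s\Big)\Big|&\le\int_0^\eps\norm{L^{3/4}S(s)v}\,\norm{L^{1/4}w(t-s)}\dd s\\
&\le C\norm v\Big(\int_0^\eps s^{-1/2}\big(1+q(s)^2\big)\dd s\Big)^{1/2}.
\end{align*}
The last integral does not depend on $t$, and tends to zero with $\eps$.

\paragraph{Conclusion.} Since $L$ is closed and $t_0$ is arbitrary, \eqref{duhamel} now shows that $L\varphi\in C^0((0,\tau];L^2)$. Hence $\pd_t\varphi=f-L\varphi$ and $\mu=\psi+B\Lambda\varphi$ have the stated regularity. We have $LS(\delta)\varphi(\tau)\to L\varphi(\tau)$ in $L^2$. Moreover, $u(\tau)=\Pi(\xi(\tau)/\beta_u)$, so that $G(\xi(\tau))=(\xi(\tau),u(\tau))-\frac{\beta_u}2\norm{u(\tau)}^2$. Therefore
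\[
\HH(u,\tau)=\ell(\tau)+\frac{\beta_u}2\norm{u(\tau)}^2+\big(a(\tau),N(\tau)-L\varphi(\tau)-\alpha h(\varphi(\tau))u(\tau)\big),
\]
which is \eqref{formal} by \eqref{abstract}.
\end{proof}

\section{The limit of vanishing relaxation}\label{sec:relax}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
The running costs are nonnegative, so
\[
\JJ_r(u,\tau)\ge\frac1r\int_{\tau-r}^\tau\JJ_0(u,\max\{s,0\})\dd s\ge m_0.
\]
Also $\JJ_r(u,0)=g(\varphi_0)$. This settles the case $m_0=g(\varphi_0)$.

Let $m_0<g(\varphi_0)$. By \eqref{crude}, $\JJ_0(u_r,\tau_r)\le m_0+Cr^{3/4}$, while $\JJ_0(u,\tau)\ge g(\varphi_0)-C\tau^{3/4}$ for all $(u,\tau)$. We can therefore choose $t_0$ such that $\tau\ge2t_0$ on $\MM$ and $\tau_r\ge2t_0$ for small $r$. Weak compactness gives the subsequences in (ii), and \eqref{lsc} shows that their limits lie in $\MM$. By Lemma \ref{lem:max}, the elements of $\MM$ are $0$-extremals and $(u_r,\tau_r)$ is an $r$-extremal for small $r$. By \eqref{FONCtau}, $c=\kappa-\frac12\HH$ on $\MM$. Set $c_*:=\inf_\MM c$.

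\paragraph{Upper bound.} Fix $(u,\tau)\in\MM$. By \eqref{step}, there is $\tilde u\in\Uad$ with $\tilde u=u$ on $(0,\tau-r)$ and
\[
\int_0^1E\big(\theta\xi(\tau-r),\tilde u(\tau-\theta r)\big)\dd\theta\le r.
\]
We apply \eqref{expr} with $\delta=r$ and $t=\tau-r$, and then use \eqref{Hlimit} and \eqref{diff}:
\[
m_r\le\JJ_r(\tilde u,\tau)=\JJ_0(u,\tau-r)+r\Big(\frac12\HH(u,\tau)+\kappa(u,\tau)\Big)+o(r)=m_0+r\,c(u,\tau)+o(r).
\]
Hence
\begin{equation}\label{upper}
\limsup_{r\to0}\frac{m_r-m_0}{r}\le c_*.
\end{equation}

\paragraph{Lower bound.} Let $t_r:=\tau_r-r$, let $\xi_r$ be the function $\xi$ associated to $u_r$, and put
\[
E_r:=\int_0^1E\big(\theta\xi_r(t_r),u_r(\tau_r-\theta r)\big)\dd\theta.
\]
The remainders in Lemma \ref{lem:exp} are uniform in the control, so
\begin{align*}
m_r&=\JJ_0(u_r,t_r)+r\Big(\frac12\HH_r(u_r,t_r)+\kappa(u_r,t_r)+E_r\Big)+o(r),\\
\JJ_0(\hat u_r,\tau_r)&=\JJ_0(u_r,t_r)+r\HH_r(u_r,t_r)+o(r).
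\end{align*}
Subtracting, we obtain
\begin{equation}\label{identity}
\frac{m_r-m_0}{r}=\Big[\kappa(u_r,t_r)-\frac12\HH_r(u_r,t_r)\Big]+E_r+\frac{\JJ_0(\hat u_r,\tau_r)-m_0}{r}+o(1).
\end{equation}
Along a subsequence as in (ii), the bracket tends to $c(u_*,\tau_*)\ge c_*$, by Lemmas \ref{lem:state} and \ref{lem:stable}. The next two terms are nonnegative. Comparison with \eqref{upper} shows that $c(u_*,\tau_*)=c_*$, that these two terms tend to zero, and that $(m_r-m_0)/r\to c_*$. Every sequence $r\to0$ has such a subsequence, so (i), (ii) and (iii) follow.

\paragraph{The terminal layer.} In the quadratic case, strong convexity gives
\[
E(z,v)\ge\frac{\beta_u}2\norm{v-\Pi(z/\beta_u)}^2.
\]
Since $E_r\to0$, $\xi_r(t_r)\to\xi_*(\tau_*)$ in $L^2$ and $\Pi$ is Lipschitz continuous, we obtain (iv).
\end{proof}

\begin{remark}
The relaxed condition for the time in \cite[Theorem 2.7]{GLR} concerns the quantity
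\[
\ell(\tau_r)+\frac1r\Big(g(\varphi_r(\tau_r))-g(\varphi_r(\tau_r-r))\Big),
\]
which, unlike \eqref{formal}, contains no drug cost. In the quadratic case with $m_0<g(\varphi_0)$, the missing term is generated by the layer. Indeed, by \eqref{expg} and \eqref{slow1} this quantity equals
\[
\HH_r(u_r,t_r)+G(\xi_r(t_r))-\int_0^1\big(\xi_r(t_r),u_r(\tau_r-\theta r)\big)\dd\theta+o(1).
\]
The gradient of $G$ is $\Pi(\cdot/\beta_u)$. So, by $(\mathrm{iv})$, the integral tends to $G(\xi_*(\tau_*))$ along a subsequence as in $(\mathrm{ii})$, and the whole expression tends to \eqref{formal} at $(u_*,\tau_*)$.
\end{remark}

\section{Two examples}\label{sec:examples}

We prove Proposition \ref{prop:sharp}. In both examples $\varphi_0\equiv1$ and $\PP=0$, so the nutrient does not enter the equation for $\varphi$.

\paragraph{A continuous control with a non-Lipschitz cost.} Let $\AA=0$, $\beta_\Omega>0$ and $\tau\in(0,T)$. Let $\bar\varphi(t)$ solve $\bar\varphi'=-\frac\alpha2h(\bar\varphi)$ with $\bar\varphi(0)=1$. Zeros of $h$ are equilibria of this equation, so $h(\bar\varphi)>0$ on $[0,\tau]$. Choose $0\ne\zeta\in C_c^\infty(\Omega)$, and $\eta\in C^\infty([0,\infty))$ with $\eta(s)=e^{Bs}$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. Fix $n_0\ge1$ with $2\cdot16^{-n_0}<\tau$, and set
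\[
y(x,t):=\zeta(x)\sum_{n\ge n_0}n^{-1/2}16^{-n}\,\eta\big(16^n(\tau-t)\big)\cos(2^nx_1),\qquad0\le t\le\tau.
\]
Then $y(0)=0$ and $y\in C^0([0,\tau];C^3(\overline\Omega))$. The time derivative and the fourth spatial derivatives of $y$ are bounded by $C(1+|\log(\tau-t)|)$. Up to a uniformly convergent series of continuous functions,
\[
\pd_ty+B\Delta^2y=\zeta\sum_{n\ge n_0}n^{-1/2}(B\eta-\eta')\big(16^n(\tau-t)\big)\cos(2^nx_1).
\]
The terms on the right have disjoint supports in time and tend uniformly to zero. Thus $\pd_ty+B\Delta^2y$ is continuous on $\overline\Omega\times[0,\tau]$. For small $\eps>0$, put $\varphi:=\bar\varphi+\eps y$ and
\[
u:=-\frac{\pd_t\varphi+B\Delta^2\varphi-A\Delta\Psi'(\varphi)}{\alpha h(\varphi)}=\frac12+O(\eps).
\]
Extended by $u(\tau)$ to later times, $u$ is admissible and continuous on $\overline Q$. By uniqueness, its state on $[0,\tau]$ is $\varphi$. For $s=16^{-m}$ we have, uniformly in $x$ and $m$,
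\[
\frac{y(\tau-s)-y(\tau)}{s}=B\zeta\sum_{n=n_0}^mn^{-1/2}\cos(2^nx_1)+O(1).
\]
The Fourier transform of $\zeta^2$ decays rapidly, so the first term on the right has squared $L^2$-norm $\frac12B^2\norm\zeta^2\log m+O(1)$. By the uniform boundedness principle, there is $v\in L^2$ such that $s^{-1}(v,\varphi(\tau-s)-\varphi(\tau))$ is unbounded as $s\to0$. Choose $\varphi_\Omega$ such that $a(\tau)=v$. By \eqref{holder},
\[
\JJ_0(u,\tau-s)-\JJ_0(u,\tau)=(v,\varphi(\tau-s)-\varphi(\tau))+O(s),
\]
which proves (i).

\paragraph{Optimal controls that are not H\"older continuous.} Let $\AA=1$, $\beta_Q=0$, $\beta_S=2$, $\beta_u=2\alpha$ and $0<\beta_T<|\Omega|/4$. Let $\varphi_\Omega$ be a bounded function that lies in no $H^s$ with $s>0$, for instance $\sum_{n\ge1}n^{-2}\cos(2^nx_1)$. By Lemma \ref{lem:state}, we can choose $T$ so small that $h(\varphi)\ge\frac12$ on $\overline Q$ for all admissible controls. We then choose $\beta_\Omega>0$ so small that $\frac12\le a\le\frac32$ for all admissible controls.

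For $u=0$ the state is spatially constant with $\pd_t\varphi\le-\frac12$. So $\JJ_0(0,T)\le g(\varphi_0)+T(\beta_T-|\Omega|/4)<g(\varphi_0)$, and every global minimizer has $\tau_*>0$. Since $\xi_*/\beta_u$ takes values in $[\frac18,\frac34]$, Theorem \ref{thm:reg} gives
\[
u_*(\tau_*)=\frac12h(\varphi_*(\tau_*))\Big(1+\beta_\Omega\big(\varphi_*(\tau_*)-\varphi_\Omega\big)\Big).
\]
The function $1/h(\varphi_*(\tau_*))$ lies in $H^2$ and is therefore a multiplier on $H^s$ for $0\le s\le1$. Hence $u_*(\tau_*)\notin H^s$ for every $s>0$.

Suppose that $u_*$ were H\"older continuous with exponent $\gamma>0$. For large $n$, the differences $d_n:=u_*(\tau_*-2^{-n-1})-u_*(\tau_*-2^{-n})$ would satisfy $\norm{d_n}\le C2^{-n\gamma}$. By \eqref{H1} and \eqref{semigroup}, $\norm{d_n}_{H^1}\le C2^{n/4}$. By interpolation, $\sum_nd_n$ would converge in $H^s$ for small $s>0$, so that $u_*(\tau_*)\in H^s$. This contradiction proves (ii).

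\end{document}
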